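\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\def\Sc{\mathcal{S}}
\def\Ac{\mathcal{A}}
\def\Zc{\mathcal{Z}}
\def\Hc{\mathcal{H}}
\def\Rc{\mathcal{R}}
\def\Tc{\mathcal{T}}
\def\Uc{\mathcal{U}}
\def\Pc{\mathcal{P}}
\def\Oc{\mathcal{O}}
\def\Oct{\tilde{\mathcal{O}}}
\def\E{\mathbb{E}}
\def\Rr{\mathbb{R}}
\def\I{\mathbf{1}}
\def\res{\operatorname{res}}
\def\ucb{\operatorname{ucb}}
\def\rmax{\rho_{\max}}
\def\rmin{\rho_{\min}}

\title{Kernelized Reinforcement Learning with Regret Bounds\\ Optimal in the Horizon and the Number of Episodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel models allow reinforcement learning (RL) to be analyzed on continuous state-action spaces. For Mat\'ern kernels, the optimal growth of the regret in the number of episodes $T$ was recently determined, for a fixed horizon $H$ and for transition densities that lie in the reproducing kernel Hilbert space (RKHS). We determine the minimax regret jointly in $H$ and $T$, up to logarithmic factors, whenever $T$ exceeds an explicit power of $H$. We do so in the density model, and also under the weaker assumption that Bellman backups of bounded functions lie in the RKHS. The two models have the same exponent of $T$, but can have different exponents of $H$. Both rates are attained by $\pi$-FTVI, a value iteration policy that runs in polynomial time and allows adaptively chosen initial states. For the Laplace kernel with scalar actions, the minimax regret is $\tilde\Theta(H^{7/4}T^{3/4})$ in every state dimension.
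\end{abstract}

\section{Introduction}

In the simplest models of episodic RL, the optimal regret is known as a function of both the number of episodes $T$ and their length $H$. For large $T$ it is $\tilde\Theta(\sqrt{H^3|\Sc||\Ac|T})$ in a tabular Markov decision process (MDP) \citep{azar,zhang,domingues}, and $\tilde\Theta(d\sqrt{H^3T})$ in a $d$-dimensional linear MDP \citep{zhou,he}. \citet{open} posed the corresponding question for kernel models, asking for the optimal growth in $T$ and also in $H$.

We consider a Mat\'ern kernel of smoothness $\nu$, states of dimension $d_S\ge1$ and actions of dimension $d_A\ge1$, and write $d=d_S+d_A$. The regret bound of \citet{yang} is sublinear only for sufficiently smooth kernels. \citet[Theorem~2]{vo} introduced a domain partitioning policy and stated the bound
\begin{equation}\label{eq:vo}
\Oct\big(H^2T^{\frac{\nu+d}{2\nu+d}}\big).
\end{equation}
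\citet[Appendix~F]{maran} pointed out a gap in its covering argument. Their own policy attains the larger exponent $\frac{\nu+2d}{2\nu+2d}$.

The strongest result we know of is due to \citet{hu}. To state it, let
\begin{equation}\label{eq:exp}
q_A=\frac{d_A}{\nu},\qquad q_S=\frac{2d}{2\nu+d_S},\qquad
\theta_A=\frac{q_A+1}{q_A+2},\qquad \theta_S=\frac{q_S+1}{q_S+2},
\end{equation}
and let $q=\max\{q_A,q_S\}$ and $\theta=\max\{\theta_A,\theta_S\}$. They prove that the minimax regret is $\tilde\Theta(T^\theta)$ when $H$ is fixed, with an upper bound that is polynomial in $H$. They assume that the transitions have Lebesgue densities in the RKHS, and their analysis uses the resulting bound on the state densities. Their policy maintains a version space of candidate $Q$-functions.

\textbf{Special case of bandits.} For bandits on a $d$-dimensional domain, the exponent in \eqref{eq:vo} is optimal \citep{scarlett,li}. It is strictly larger than $\theta$, because $q<d/\nu$. The bandit lower bound needs a learner who controls all $d$ coordinates. In an MDP it applies only to the action coordinates, where it gives $\theta_A$.

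\textbf{Main contribution.} We study the \emph{density model} of \citet{vo}, \citet{open} and \citet{hu}, and the larger \emph{closure model} of \citet{yang}, in which the transitions may have atoms or live on unknown lower-dimensional sets. For $T\ge H^{c_\star}$, with $c_\star$ given in \eqref{eq:cstar}, Theorems~\ref{thm:regret} and~\ref{thm:lower} show that the minimax regret is
\begin{align}
&\tilde\Theta\big(HT^{\theta_A}+H(HT)^{\theta_S}\big) &&\text{in the density model},\label{eq:r1}\\
&\tilde\Theta\big(H(HT)^{\theta}\big) &&\text{in the closure model}.\label{eq:r2}
\end{align}
This goes beyond \citet{hu} in three ways. The dependence on $H$ is determined from both sides. The exponent $\theta$ is attained without bounded densities. The policy is given by explicit formulas and runs in polynomial time.

The rates \eqref{eq:r1} and \eqref{eq:r2} agree when $d_A\le2\nu$. When $d_A>2\nu$, they differ by a factor $H^{\theta_A}$ for large $T$. With $\nu=1/2$ and $d_A=1$, both equal $H^{7/4}T^{3/4}$, whereas \eqref{eq:vo} is $H^2T^{1-1/(2d_S+4)}$.

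For all $H$ and $T$ we also prove the bound $\Oct(H^2T^\theta)$, which improves \eqref{eq:vo} by a power of $T$. We do not determine the optimal power of $H$ when $T<H^{c_\star}$. Unlike \citet{hu}, we do not track how the constants depend on $d$.

Three steps of the analysis are, to our knowledge, new. A maximal inequality bounds the approximation errors of all value functions generated in a run, with no covering of a value function class (Lemma~\ref{lem:max}). A refinement rule, analyzed through Pietsch factorization, finds the parts of the state space on which the transitions concentrate (Lemma~\ref{lem:cells}). A chain of logarithmically many regressions tracks the changing value function at the optimal cost in $H$ (Lemmas~\ref{lem:intervals} and~\ref{lem:cell}).

\textbf{Other related work.} Splitting cubes according to their visit counts comes from \citet{janz} and \citet{vo}. Local polynomials were used for smooth MDPs by \citet{maran}. The exponents \eqref{eq:exp}, and the use of one norm constraint shared by all local errors, are due to \citet{hu}. Our regressions select samples at several accuracies, as in \citet{auer} and \citet{takemura}, and use the weights of \citet{zhao}. Their concentration proof follows the recursion of \citet{dani}. Estimating a reference value and a correction separately is the variance reduction idea of \citet{sidford} and \citet{zhang}. We also use the total variance argument of \citet{azar} and an eluder-type argument \citep{russo}. The lower bound places the bumps of \citet{scarlett} in a slowly absorbing chain like that of \citet{zhou}.

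\section{Preliminaries and Problem Formulation}

This section describes the MDP, the regression method and the assumptions.

\subsection{Episodic Markov Decision Processes}

Let $\Sc=[0,1]^{d_S}$, $\Ac=[0,1]^{d_A}$ and $\Zc=\Sc\times\Ac$. In episode $t\in[T]$ the environment picks $s_1^t$, possibly as a function of the past, and the learner follows a policy $\pi^t$. At step $h\in[H]$ the learner plays $a_h^t$, and we write $z_h^t=(s_h^t,a_h^t)$. It observes a reward $R_h^t\in[0,1]$ with conditional mean $r_h(z_h^t)$ and, if $h<H$, a state $s_{h+1}^t\sim P_h(\cdot|z_h^t)$. Both $r_h$ and $P_h$ are unknown.

We write $[P_hV](z)=\int V(s')P_h(ds'|z)$, with $P_HV=0$. The value functions of a policy are $V_h^\pi$ and $Q_h^\pi=r_h+P_hV_{h+1}^\pi$, and the optimal ones are $V_h^\star$ and $Q_h^\star$. All value functions at step $H+1$ are zero. The regret is
\[
\Rc(T)=\sum_{t=1}^T\big(V_1^\star(s_1^t)-V_1^{\pi^t}(s_1^t)\big).
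\]

\subsection{Local Ridge Regression}\label{sec:reg}

Let $k$ be a known kernel on $\Zc$ with $k(z,z)\le1$. We assume that its RKHS $\Hc_k$ is the Sobolev space $W_2^{\nu+d/2}(\Zc)$, with an equivalent norm, for some $\nu>0$. The Mat\'ern kernel of smoothness $\nu$ has this property \citep[see][Section~2]{hu}. Dyadic cubes are taken half-open, except at the upper faces of the domain, so that those of one side length form a partition. The side length of a cube $C$ is $\rho_C$.

\begin{lemma}[Local features]\label{lem:feat}
There are constants $m$ and $c$ with the following property. Every dyadic cube $C\subset\Zc$ has a polynomial feature map $\phi_C:C\to\Rr^m$ with $\|\phi_C\|\le c\rho_C^{-\nu-d/2}$, and a seminorm $|\cdot|_C$ on $\Hc_k$, such that each $f\in\Hc_k$ has a coefficient vector $w_C(f)$ with
\[
\|w_C(f)\|\le|f|_C,\qquad \sup_{z\in C}|f(z)-w_C(f)^\top\phi_C(z)|\le|f|_C .
\]
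Moreover, $\sum_{C:\rho_C=\rho}|f|_C^2\le c\rho^{2\nu}\|f\|_{\Hc_k}^2$ for every dyadic $\rho$.
\end{lemma}

For a vector $f=(f_j)$ of functions we put $|f|_C^2=\sum_j|f_j|_C^2$.

A \emph{probe} of accuracy $\gamma\in(0,1]$ on $C$ is the following weighted ridge regression. It starts with $\Lambda=I$ and reads points $z_1,z_2,\ldots\in C$ in order. At any moment, it \emph{covers} $z$ if $\|\phi_C(z)\|_{\Lambda^{-1}}\le\gamma$. A point $z_i$ that is covered on arrival gets weight $\omega_i=0$. Otherwise it is \emph{accepted} with weight $\omega_i=\gamma/\|\phi_C(z_i)\|_{\Lambda^{-1}}<1$, and $\omega_i^2\phi_C(z_i)\phi_C(z_i)^\top$ is added to $\Lambda$. For scalar or vector labels $y_i$, the prediction is
\begin{equation}\label{eq:pred}
\hat y(z)=\sum_i\alpha_i(z)y_i,\qquad \alpha_i(z)=\omega_i^2\,\phi_C(z)^\top\Lambda^{-1}\phi_C(z_i).
\end{equation}
For scalar labels we also use the residual
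\[
\res(y)=\min_{w\in\Rr^m}\Big(\sum_i\omega_i^2\big(y_i-w^\top\phi_C(z_i)\big)^2+\|w\|^2\Big)^{1/2}.
\]

\subsection{Technical Assumptions}

Let $B\ge1$ be a known constant.

\begin{assumption}[Closure model]\label{ass:closure}
For all $h$ and all bounded measurable $V$, we have $\|r_h\|_{\Hc_k}\le BH$ and $\|P_hV\|_{\Hc_k}\le B\|V\|_\infty$.
\end{assumption}

\begin{assumption}[Density model]\label{ass:density}
For all $h$, we have $\|r_h\|_{\Hc_k}\le B$. For $h<H$, $P_h$ has a jointly measurable Lebesgue density with $\|P_h(s'|\cdot)\|_{\Hc_k}\le B$ for all $s'$.
\end{assumption}

Assumption~\ref{ass:density} is that of \citet{vo}, with a general radius as in \citet{open}. Integration over $s'$ shows that it implies Assumption~\ref{ass:closure} \citep[see][Section~2]{hu}. Up to the value of $B$, Assumption~\ref{ass:closure} is the Bellman closure assumption of \citet{yang}.

The notations $a\lesssim b$ and $a=\Oct(b)$ both mean $a\le c\,b\log^c(3HT/\delta)$, where $\delta$ is the failure probability. Here and below, constants depend only on $k$, $d_S$, $d_A$ and $B$.

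By Sobolev embedding, $Q_h^\star$ is H\"older continuous with exponent $\nu'=\min\{\nu,1\}/2$ and constant $\Oc(H)$. Restricting the actions to a grid $\Ac_0$ of mesh $(HT)^{-1/\nu'}$ therefore costs $\Oc(1/T)$ per step, and $\Oc(H)$ in total. In the policy and its analysis, maxima over actions and optimal values refer to $\Ac_0$.

\section{Domain Partitioning Frozen-Target Value Iteration Policy}

The policy, $\pi$-FTVI, regresses each value function only on transitions observed after that function was computed. Its inputs are $\delta\in(0,1)$ and two resolutions $1/(HT)\le\epsilon\le\epsilon_1\le1$. We put $\epsilon_h=\epsilon$ for $h\ge2$, and
\[
\iota=c_0\log\frac{3HT}{\delta},\quad \kappa=\frac{2\nu}{2\nu+d_S},\quad G=\iota^8H,\quad \Psi=H\epsilon^\kappa,\quad J=\lceil\log_2(4H)\rceil,
\]
where $c_0$ is a sufficiently large constant.

\subsection{Domain Partitioning}

Let $\rmax$ and $\rmin$ be the largest dyadic numbers with $\rmax^\nu\le\iota^{-9}\epsilon^\kappa$ and $\rmin^\nu\le\iota^{-9}\epsilon$. Put $\ell=\log(3HT/(\delta\rmin))$. Since $\ell=\Oc(\log(3HT/\delta)+\log\iota)$, a large $c_0$ makes $\iota/\ell$ larger than any prescribed constant. We use this to bound quantities of order $\ell$, such as the number of side lengths, by $\iota$.

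A \emph{state cube} is a dyadic cube $X\subset\Sc$ with $\rmin\le\rho_X\le\rmax$. A \emph{cell} is the product of a state cube and a dyadic cube of $\Ac$ with the same side. Separately for each step $h$, the policy \emph{marks} state cubes. Marks are permanent, and cubes of side $\rmin$ are never marked.

Let $\Uc_h^t$ be the set of cubes that are unmarked at the start of episode $t$. Initially all cubes are unmarked. The \emph{active cube} of $s$ is the largest member of $\Uc_h^t$ that contains $s$. The \emph{active cell} of $(s,a)$ is the cell over this cube that contains $(s,a)$. Let $\Tc_{h,C}$ be the set of episodes $t$ in which $C$ is the active cell of $z_h^t$.

To measure where the transitions concentrate, we use the vector $\psi=(\psi_X)$, indexed by all state cubes, with $\psi_X=G\rho_X^\nu\I_X$. Our choices give
\begin{equation}\label{eq:psi}
\sum_X\psi_X(s)\le\iota G\rmax^\nu\le\Psi\le H,\qquad \rmax^{2\nu+d_S}\le\epsilon^2/\iota .
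\end{equation}
Cubes of side larger than $\rmin$ are marked by two rules.

\emph{Visit rule.} Mark $X$ at step $h$ once it has been the active cube of $s_h^t$ in at least $T\epsilon_h^2\rho_X^{-2\nu}+\iota$ episodes.

\emph{Credit rule.} Every cube has a credit at each step, initially zero. The procedure $\textsc{Refine}(h,p,\tau)$ takes a vector $p=(p_X)$ and a tolerance $\tau$, and treats each side length $\rho>\rmin$ in turn. Let $\Sigma$ denote the current sum of $p_X^2$ over the unmarked cubes of side $\rho$. While $\Sigma>2\tau^2$, the procedure adds $p_X^2/\Sigma$ to the credit of each such cube, and then marks those whose credit is at least $1$.

\subsection{$\pi$-FTVI}

Fix a step $h$ and a cell $C$. For every starting episode $v$ and every $\gamma\in\{2^{-j}:0\le j\le\lceil\log_2T\rceil\}$, the policy runs a probe on the points $z_h^i$ with $i\in\Tc_{h,C}$ and $i\ge v$. At the start of episode $t$, a probe has read the episodes before $t$. To predict at $z$ with starting episode $v$, we use the probe with the smallest $\gamma$ among those that start at $v$ and cover $z$.

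The regression targets are running minima of the policy's value functions at the next step,
\[
W^{u,v}=\min_{u\le i\le v}V_{h+1}^i .
\]
The function $W^{u,v}$ is known at the start of episode $v$. For $u\le v'\le v$, a transition with reward $R$ and next state $s'$ provides the scalar labels
\begin{equation}\label{eq:labels}
y^{u,v}=R+W^{u,v}(s'),\qquad y^{u,v',v}=W^{u,v}(s')-W^{u,v'}(s').
\end{equation}
Both are used with starting episode $v$. For either label, define
\[
\ucb^t[y](z)=\hat y(z)+\iota\gamma^2\big(\res(y)+\iota^3H\big).
\]
The vector label $\psi(s')$ is used with starting episode $1$. We denote its prediction at the start of episode $t$ by $\hat\psi^t(z)$, and define, for $u\le t$,
\[
\widehat D^{t,u}(z)=\big\|(\hat\psi_X^t(z))_{X\in\Uc_{h+1}^u}\big\|+\iota^2\Psi\gamma .
\]
Each of these quantities is $+\infty$ when none of the relevant probes covers $z$. For $h=H$ we set $\widehat D^{t,u}=0$. The index of the cell is
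\begin{equation}\label{eq:index}
U_{h,C}^t(z)=\min_{1\le u\le v_0\le\dots\le v_J\le t}\Big\{\widehat D^{t,u}(z)+\ucb^t[y^{u,v_0}](z)+\sum_{j=1}^J\ucb^t[y^{u,v_{j-1},v_j}](z)\Big\}.
\end{equation}
The means of the scalar labels in \eqref{eq:index} add up to $r_h+P_hW^{u,v_J}$. Early terms of the chain have many samples, and late terms have small variance. The term $\widehat D^{t,u}$ compensates for approximation errors at step $h+1$.

With $C$ the active cell of $z$ in episode $t$, set
\begin{equation}\label{eq:Q}
Q_h^t(z)=\max\Big\{0,\ \min\big\{H,\ \min_{i\le t}U_{h,C}^i(z)\big\}\Big\},\qquad V_h^t(s)=\max_{a\in\Ac_0}Q_h^t(s,a).
\end{equation}
The policy $\pi^t$ is greedy with respect to $Q^t$, with ties broken in a fixed order. Algorithm~\ref{alg} gives the pseudocode.

\begin{algorithm}[ht]
\caption{The $\pi$-FTVI policy.}\label{alg}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State Define $Q_H^t,\dots,Q_1^t$ by \eqref{eq:Q} and play the greedy policy from $s_1^t$.
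\For{each $h<H$ for which $\hat\psi^t(z_h^t)$ is defined in the active cell of $z_h^t$}
\State Let $\gamma$ be the accuracy of the probe used for this prediction.
\State Run $\textsc{Refine}\big(h+1,\ \hat\psi^t(z_h^t),\ \iota^2(\Psi\gamma+G\epsilon)\big)$.
\EndFor
\State Apply the visit rule and pass the new observations to the probes.
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Runtime complexity.} For a fixed kernel and dimension, the numbers of actions, cubes, probes and labels are polynomial in $H$, $T$ and $\log(1/\delta)$. We store the matrices, coefficients and residuals from every episode. Evaluating $V_h^t$ at a state then requires no call to step $h+1$. For each $u$, the minimum in \eqref{eq:index} is a shortest path problem with $J+1$ layers of at most $T$ nodes. Each pass through the loop of \textsc{Refine} distributes one unit of credit, and no cube ever holds two units, so the number of passes is also polynomial. The policy thus uses polynomially many arithmetic operations.

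\section{Main Results and Regret Analysis}

We first bound the size of a probe and the local approximation errors. We then give the confidence intervals (Theorem~\ref{thm:conf}), the regret bound (Theorem~\ref{thm:regret}) and the lower bound (Theorem~\ref{thm:lower}). Assumption~\ref{ass:closure} is in force throughout, and the proofs are in the appendix.

\subsection{Confidence Intervals for Frozen Targets}

\begin{lemma}[Probes]\label{lem:probe}
The following statements hold in every run.
\begin{enumerate}
\item[(a)] The number $n$ of points accepted by a probe of accuracy $\gamma$ satisfies $n+1\le\iota/\gamma^2$.
\item[(b)] If a probe covers $z$, then $\sum_i|\alpha_i(z)|\le\iota$. Also, $\|f(z)-\sum_i\alpha_i(z)f(z_i)\|\le2\iota|f|_C$ for every function, or vector of functions, $f$ in $\Hc_k$.
\item[(c)] Fix $h$, $C$ and $v$. For $t\in\Tc_{h,C}$ with $t\ge v$, let $\gamma_t$ be the accuracy used at $z_h^t$ with starting episode $v$. It is undefined for at most $\iota$ episodes, and $\sum_t\gamma_t^2\le4\iota^2$ over the others.
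\end{enumerate}
\end{lemma}

The approximation error of a cell over the entire run is measured by
\[
e_{h,C}=|r_h|_C+|P_h\psi|_C+\max_{1\le u\le v\le T}|P_hW^{u,v}|_C .
\]
It is random and unknown to the learner. The maximizing pair $(u,v)$ varies from cell to cell, so Lemma~\ref{lem:feat} does not directly bound the sum of squares.

\begin{lemma}[Maximal inequality]\label{lem:max}
In every run and for every $h$, we have $\sum_C\rho_C^{-2\nu}e_{h,C}^2\le\iota^{10}H^2$, where the sum is over the cells of all sides.
\end{lemma}

For a scalar label $y$ in \eqref{eq:labels}, let $f_y$ be its mean function, which is $r_h+P_hW^{u,v}$ or $P_h(W^{u,v}-W^{u,v'})$. Let $\operatorname{Var}_t(y)$ be its variance in episode $t\ge v$, conditional on everything up to the choice of $a_h^t$.

\begin{theorem}[Confidence intervals]\label{thm:conf}
With probability at least $1-\delta/2$, the following hold for all $h$, all $C$ and every scalar label $y$, with $v$ its starting episode.
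\begin{enumerate}
\item[(a)] For all $t\ge v$ and $z\in C$, we have $\ucb^t[y](z)\ge f_y(z)-\iota^2|f_y|_C$.
\item[(b)] For every $t'\ge v$, with $I=\Tc_{h,C}\cap[v,t']$,
\[
\sum_{t\in I}\min\big\{H,\ (\ucb^t[y]-f_y)_+(z_h^t)\big\}\lesssim\Big(\sum_{t\in I}\operatorname{Var}_t(y)\Big)^{1/2}+H+|I|\,|f_y|_C .
\]
\item[(c)] Whenever $\hat\psi^t(z)$ is defined, with accuracy $\gamma$,
\[
\Big\|\hat\psi^t(z)-\sum_i\alpha_i(z)[P_h\psi](z_h^i)\Big\|\le\iota^2\Psi\gamma,\qquad
\big\|\hat\psi^t(z)-[P_h\psi](z)\big\|\le\iota^2\Psi\gamma+2\iota e_{h,C}.
\]
\end{enumerate}
\end{theorem}

\subsection{Regret of $\pi$-FTVI}

Recall the exponents in \eqref{eq:exp}, and let
\begin{equation}\label{eq:cstar}
c_\star=(q+2)\max\Big\{2,\ \frac{2\nu+d_S}{4\nu}\Big\}.
\end{equation}

\begin{theorem}[Regret of $\pi$-FTVI]\label{thm:regret}
For any adaptive choice of initial states, each of the following bounds holds with probability at least $1-\delta$.
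\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass:closure}, for all $H$ and $T$, the choice $\epsilon=\epsilon_1=T^{-1/(q+2)}$ gives
\[
\Rc(T)=\Oct\big(H^2T^\theta\big).
\]
\item[(ii)] Under Assumption~\ref{ass:closure}, for $T\ge H^{c_\star}$, the choice $\epsilon=\epsilon_1=(HT)^{-1/(q+2)}$ gives
\[
\Rc(T)=\Oct\big(H(HT)^\theta\big).
\]
\item[(iii)] Under Assumption~\ref{ass:density}, for $T\ge H^{c_\star}$, the choice $\epsilon=(HT)^{-1/(q_S+2)}$ and $\epsilon_1=\max\{\epsilon,T^{-1/(q_A+2)}\}$ gives
\[
\Rc(T)=\Oct\big(HT^{\theta_A}+H(HT)^{\theta_S}\big).
\]
\end{enumerate}
\end{theorem}

Taking $\delta=1/(2T)$ gives the same bounds in expectation.

\subsection{Lower Bounds}

\begin{theorem}[Lower bounds]\label{thm:lower}
There are constants $B_0,c>0$, depending only on the kernel and the dimensions, such that the following holds for $B\ge B_0$, $H\ge2$ and $T\ge1$. The worst-case expected regret of every learner is at least
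\begin{align*}
&c\min\big\{HT,\ H(HT)^\theta\big\}&&\text{under Assumption~\ref{ass:closure}},\\
&c\min\big\{HT,\ HT^{\theta_A}+H(HT)^{\theta_S}\big\}&&\text{under Assumption~\ref{ass:density}}.
\end{align*}
This remains true with known deterministic rewards and i.i.d.\ initial states.
\end{theorem}

For $T\ge H^{c_\star}$ we have $H(HT)^\theta\le HT$. Theorems~\ref{thm:regret} and~\ref{thm:lower} therefore prove \eqref{eq:r1} and \eqref{eq:r2} for $H\ge2$ and every fixed $B\ge B_0$. The two rates differ because the exponent $\theta_A$ comes from searching for an action at a single state. In the density model, a single state can recur with positive probability only at the first step. In the closure model, it can recur at every step.

\section{Conclusion}

For Mat\'ern kernels and $T\ge H^{c_\star}$, we have determined the minimax regret in both $H$ and $T$, up to logarithmic factors, and attained it in polynomial time. In this range, this answers the question of \citet{open} for these kernels. Bounded transition densities are not needed for the optimal exponent of $T$, although they lower the exponent of $H$ when $d_A>2\nu$. It remains open whether the lower bounds of Theorem~\ref{thm:lower} are attained for all smaller $T$.

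\appendix

\section{Sobolev Spaces and Martingale Inequalities}

\begin{proof}[Proof of Lemma~\ref{lem:feat}]
Put $\bar\nu=\nu+d/2$, and use the Sobolev--Slobodeckij norms. On the unit cube, the Bramble--Hilbert lemma states that the $W_2^{\bar\nu}$ distance from $f$ to the polynomials of degree less than $\bar\nu$ is at most a constant times the top-order seminorm of $f$. It holds for integer and fractional orders \citep{dupont}. Since $\bar\nu>d/2$, the same bound holds in the supremum norm. Rescaling to a cube $C$ of side $\rho$ gives such a polynomial $p$ with
\[
\sup_C|f-p|\le c_1\rho^\nu\|f\|_{W_2^{\bar\nu}(C)}.
\]
Take a basis of these polynomials that is orthonormal on the unit cube, and transport it to $C$ by the affine map. Let $\phi_C$ be this basis multiplied by $\rho^{-\bar\nu}$. The coefficient vector of $p$ then has norm
\[
\rho^{\bar\nu-d/2}\|p\|_{L^2(C)}\le(1+c_1)\rho^\nu\|f\|_{W_2^{\bar\nu}(C)}.
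\]
Define $|f|_C$ to be the right side. The squared norms $\|f\|^2_{W_2^{\bar\nu}(C)}$ are integrals of nonnegative functions over $C$ and $C\times C$. Over disjoint cubes they add up to at most $\|f\|^2_{W_2^{\bar\nu}(\Zc)}$, which proves the last claim.
\end{proof}

We write $\Phi=c\rmin^{-\nu-d/2}$ for a common bound on the feature norms of all cells. Note that $m\log(1+T\Phi^2)=\Oc(\ell)$.

The next two inequalities are standard.

\begin{lemma}\label{lem:mart}
Let $(\zeta_i)_{i\le T}$ be adapted, with $|\zeta_i|\le b$, and let $x\ge1$.
\begin{enumerate}
\item[(a)] If the $\zeta_i$ are martingale differences, then with probability at least $1-4Te^{-x}$, for all $n$, we have $\sum_{i\le n}\zeta_i\le5x\big((\sum_{i\le n}\zeta_i^2)^{1/2}+b\big)$.
\item[(b)] If $\zeta_i\ge0$, then with probability at least $1-e^{-x}$, for all $n$, we have $\sum_{i\le n}\zeta_i\le2\sum_{i\le n}\E_{i-1}\zeta_i+bx$.
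\end{enumerate}
\end{lemma}

\begin{proof}
For $|y|\le1/2$ we have $e^{y-y^2}\le1+y$. Ville's inequality and a union bound give $\sum_{i\le n}\zeta_i\le\lambda\sum_{i\le n}\zeta_i^2+x/\lambda$ for all $n$ and all $\lambda=2^{-j}/b$ with $1\le j\le\lceil\log_2(4T)\rceil$. Put $A=(\sum_{i\le n}\zeta_i^2)^{1/2}+b$ and choose $1/\lambda\in[2A,4A]$ to obtain (a). Part (b) follows from Ville's inequality and the bound $e^y\le1+2y$ on $[0,1]$.
\end{proof}

\section{Proof of Lemmas~\ref{lem:probe} (Probes) and~\ref{lem:max} (Maximal Inequality)}

\subsection{Proof of Lemma~\ref{lem:probe}}

(a) Each accepted point multiplies $\det\Lambda$ by $1+\gamma^2\ge e^{\gamma^2/2}$, and $\det\Lambda\le(1+T\Phi^2)^m$.

(b) Put $x_i=\omega_i\phi_C(z_i)$. Since $\Lambda$ only increases, $\|x_i\|_{\Lambda^{-1}}\le\gamma$ at all later times. For a covered $z$ this gives $|\alpha_i(z)|\le\gamma^2$, and so $\sum_i|\alpha_i(z)|\le\iota$ by (a). Next,
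\[
\phi_C(z)-\sum_i\alpha_i(z)\phi_C(z_i)=\Lambda^{-1}\phi_C(z),
\]
and this vector has norm at most $1$. For scalar $f$, the polynomial $w_C(f)^\top\phi_C$ therefore contributes at most $|f|_C$ to the error. The remainder contributes at most $(1+\iota)|f|_C$. For a vector of functions, square and sum over the coordinates.

(c) If $\gamma_t$ is undefined, the probe of accuracy $1$ accepts $z_h^t$. If $\gamma_t=\gamma$ is not the smallest accuracy, the probe of accuracy $\gamma/2$ accepts $z_h^t$, which happens at most $4\iota/\gamma^2$ times. The smallest accuracy satisfies $T\gamma^2\le1$. There are at most $\iota$ accuracies. \qed

\subsection{Proof of Lemma~\ref{lem:max}}

Suppose that finitely many measurable functions satisfy $\sum_j|g_j(s)|\le b$ for all $s$. Averaging over independent signs and using Assumption~\ref{ass:closure}, we get
\[
\sum_j\|P_hg_j\|_{\Hc_k}^2=\E\Big\|P_h\sum_j\pm g_j\Big\|_{\Hc_k}^2\le B^2b^2 .
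\]
By Lemma~\ref{lem:feat}, it follows that
\begin{equation}\label{eq:signs}
\sum_{C:\rho_C=\rho}\sum_j|P_hg_j|_C^2\le c\rho^{2\nu}B^2b^2 .
\end{equation}
By \eqref{eq:psi}, this applies to $\psi$ with $b=H$.

For the running minima we use a two-parameter form of the Rademacher--Menshov decomposition. Fix $s$. Its active cube at step $h+1$ can only shrink. By \eqref{eq:Q}, $V_{h+1}^t(s)$ is nonincreasing in $t$ while this cube stays the same. Hence, for each $y\in[0,H]$, the set $\{t\in[T]:V_{h+1}^t(s)>y\}$ consists of at most $\iota$ maximal intervals, which we call stretches. Decompose each stretch into its maximal dyadic intervals of integers, of which there are at most $\iota$.

For dyadic intervals $I$ and $I'$, let $g_{I,I'}(s)$ be the Lebesgue measure of the set of $y\in[0,H]$ for which $I$ and $I'$ occur in the decomposition of the same stretch. We have $W^{u,v}(s)>y$ exactly when $u$ and $v$ lie in the same stretch. Therefore
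\[
W^{u,v}=\sum_{I\ni u,\ I'\ni v}g_{I,I'},\qquad \sum_{I,I'}g_{I,I'}\le\iota^3H .
\]
The first sum has at most $\iota^2$ terms. By Cauchy--Schwarz,
\[
\max_{u\le v}|P_hW^{u,v}|_C^2\le\iota^2\sum_{I,I'}|P_hg_{I,I'}|_C^2 .
\]
By \eqref{eq:signs}, the sum of this over the cells of side $\rho$ is at most $c\rho^{2\nu}B^2\iota^8H^2$. Adding the terms for $r_h$ and $\psi$ gives $\sum_{C:\rho_C=\rho}e_{h,C}^2\le\iota^9H^2\rho^{2\nu}$. There are at most $\iota$ side lengths. \qed

\section{Proof of Theorem~\ref{thm:conf} (Confidence Intervals)}

Fix a probe and one of its labels. The label has norm at most $b$, where $b=2H$ for scalar labels and $b=\Psi$ for $\psi$. Index the observations by episodes $i\ge v$, with $\omega_i=0$ when $i\notin\Tc_{h,C}$. Let $\xi_i$ be the label minus its conditional mean. The target is fixed before episode $v$, and $\omega_i$ is determined before the transition. Hence the $\omega_i\xi_i$ are martingale differences of norm at most $2b$.

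Let $x_i=\omega_i\phi_C(z_h^i)$, with $x_i=0$ when $\omega_i=0$, and let $\Lambda_n$ be the matrix after episode $n$. Put
\[
M_n=\sum_{i\le n}x_i\,\omega_i\xi_i^\top,\qquad Z_n=\|\Lambda_n^{-1/2}M_n\|_F,\qquad \Xi_n^2=\sum_{i\le n}\|\omega_i\xi_i\|^2 .
\]

\textbf{The noise.} Expanding the square and using $\Lambda_n\succeq\Lambda_{n-1}$ gives
\[
Z_n^2\le Z_{n-1}^2+\zeta_n+\gamma^2\|\omega_n\xi_n\|^2,\qquad \zeta_n=2x_n^\top\Lambda_n^{-1}M_{n-1}\,\omega_n\xi_n .
\]
The $\zeta_n$ are martingale differences, with $|\zeta_n|\le2\gamma Z_{n-1}\|\omega_n\xi_n\|$. Also, $Z_n\le2\gamma bT$.

Apply Lemma~\ref{lem:mart}(a) to $\zeta_i\I\{Z_{i-1}\le A\}$, for every $A=2^j\gamma b$ with $0\le j\le\lceil\log_2(2T)\rceil$. Some $x=\Oc(\ell)$ makes all these bounds hold together, for all probes and labels, with probability at least $1-\delta/4$.

Let $Z_*=\max_{i\le n}Z_i$. If $Z_*\ge\gamma b$, choose $A\in[Z_*,2Z_*]$. Summing the recursion gives
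\[
Z_*^2\le40x\gamma Z_*(\Xi_n+b)+\gamma^2\Xi_n^2 .
\]
Thus $Z_*\le41x\gamma(\Xi_n+b)$, and this is also true if $Z_*<\gamma b$. By Lemma~\ref{lem:probe}(a), $\Xi_n+b\le3b\sqrt\iota/\gamma$. Dropping the index $n$, we obtain
\begin{equation}\label{eq:Z}
Z\le\iota\gamma(\Xi+b)\le\iota^2b .
\end{equation}
At a covered point, $\|\sum_i\alpha_i(z)\xi_i\|=\|\phi_C(z)^\top\Lambda^{-1}M\|\le\gamma Z$. Together with Lemma~\ref{lem:probe}(b), this proves~(c).

\textbf{The residual.} Now let $y$ be scalar, and write $f=f_y$. The residual is a seminorm of the label sequence, and $\res(\xi)^2=\Xi^2-Z^2$. Substituting $w=w_C(f)$ shows that the noiseless labels have residual at most $\sqrt\iota|f|_C/\gamma$. Hence
\begin{equation}\label{eq:res}
\Xi\le\res(y)+\sqrt\iota|f|_C/\gamma+2\iota^2H,\qquad \res(y)\le\Xi+\sqrt\iota|f|_C/\gamma .
\end{equation}
By \eqref{eq:Z}, the first inequality in \eqref{eq:res} and Lemma~\ref{lem:probe}(b), every covered $z$ satisfies
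\[
|\hat y(z)-f(z)|\le\iota\gamma^2(\Xi+2H)+2\iota|f|_C\le\iota\gamma^2\big(\res(y)+\iota^3H\big)+\iota^2|f|_C .
\]
This proves (a).

The second inequality in \eqref{eq:res} now gives, for each $t\in I$ with $\gamma_t$ defined,
\[
(\ucb^t[y]-f)_+(z_h^t)\lesssim\gamma_t^2\Big(\big(\textstyle\sum_{i\in I}\xi_i^2\big)^{1/2}+H\Big)+|f|_C .
\]
By Lemma~\ref{lem:mart}(b) and a union bound, with probability at least $1-\delta/4$ we have $\sum_{i\in I}\xi_i^2\le2\sum_{i\in I}\operatorname{Var}_i(y)+\iota H^2$ for all $h$, $C$, $y$ and $t'$. Summing over $t$ with Lemma~\ref{lem:probe}(c) proves (b). \qed

\section{Proof of Theorem~\ref{thm:regret} (Regret of $\pi$-FTVI)}

Let $\sigma_{h,t}^2$ be the conditional variance of $R_h^t+V_{h+1}^\star(s_{h+1}^t)$. Define
\begin{align*}
\delta_h^t&=\big(Q_h^t-r_h-P_hV_{h+1}^t\big)(z_h^t), &
\Delta_h&=\sum_t\big(V_h^t-V_h^{\pi^t}\big)(s_h^t),\\
S_h^t&=\big[P_h(V_{h+1}^t-V_{h+1}^\star)_+\big](z_h^t), &
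D_h^u(z)&=\big\|([P_h\psi_X](z))_{X\in\Uc_{h+1}^u}\big\|,
\end{align*}
with $\Delta_{H+1}=0$ and $D_H^u=0$.

\subsection{The High-Probability Event}

The policy is greedy, so $(V_h^t-V_h^{\pi^t})(s_h^t)=\delta_h^t+[P_h(V_{h+1}^t-V_{h+1}^{\pi^t})](z_h^t)$. By Azuma's inequality, with probability at least $1-\delta/4$, for all $h$,
\begin{equation}\label{eq:azuma}
\begin{aligned}
\Delta_h&\le\sum_{h'\ge h}\sum_t\delta_{h'}^t+\Oct(H\sqrt{HT}),\\
\sum_tS_h^t&\le\sum_t(V_{h+1}^t-V_{h+1}^\star)_+(s_{h+1}^t)+\Oct(H\sqrt T).
\end{aligned}
\end{equation}

We always have $0\le[P_hV_{h+1}^\star](z_h)\le V_h^\star(s_h)\le H$. Under any policy, shifting the index in the second moments therefore gives
\begin{align*}
\E\sum_h\operatorname{Var}\big(V_{h+1}^\star(s_{h+1})\mid z_h\big)
&\le\E\sum_h\big(V_h^\star(s_h)^2-[P_hV_{h+1}^\star](z_h)^2\big)\\
&\le2H\,\E\sum_h\big(V_h^\star(s_h)-[P_hV_{h+1}^\star](z_h)\big)\le2H^2 .
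\end{align*}
Thus $\sum_h\sigma_{h,t}^2$ has conditional mean $\Oc(H^2)$ and is at most $H^3$. By Lemma~\ref{lem:mart}(b), with probability at least $1-\delta/8$,
\begin{equation}\label{eq:var}
\sum_{t,h}\sigma_{h,t}^2\lesssim H^2T+H^3 .
\end{equation}

Under Assumption~\ref{ass:density}, all transition densities are at most $B$. In that case Lemma~\ref{lem:mart}(b) and \eqref{eq:psi} show that, with probability at least $1-\delta/8$, every $h\ge2$ and every state cube $X$ of side $\rmax$ satisfy
\begin{equation}\label{eq:visits}
\#\{t:s_h^t\in X\}<2BT\rmax^{d_S}+\iota\le T\epsilon^2\rmax^{-2\nu}+\iota .
\end{equation}

We work on the intersection of these events with that of Theorem~\ref{thm:conf}. It has probability at least $1-\delta$. The rest of the proof is deterministic, so its choices may depend on the entire run.

\subsection{The Number of Cells}

Let $N\ge H$ be the number of pairs $(h,C)$ with $\Tc_{h,C}\neq\emptyset$.

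\begin{lemma}\label{lem:cells}
Under Assumption~\ref{ass:closure}, $N\lesssim H\epsilon^{-q}$. Under Assumption~\ref{ass:density}, $N\lesssim H\epsilon^{-q_S}+\epsilon_1^{-q_A}$. Moreover, if $h<H$, $t\in\Tc_{h,C}$ and $\hat\psi^t(z_h^t)$ is defined with accuracy $\gamma_t$, then
\begin{equation}\label{eq:after}
D_h^{t+1}(z_h^t)\lesssim\Psi\gamma_t+H\epsilon+e_{h,C}.
\end{equation}
\end{lemma}

\begin{proof}
We use Pietsch factorization in the following form \citep[Theorem~2.2]{tropp}. Suppose that a linear map $L$ from $\Rr^n$ to a real Hilbert space satisfies $\|Lx\|\le B\|x\|_\infty$. Then there is a probability vector $\mu$ with $\|Lx\|^2\le\frac\pi2B^2\sum_j\mu_jx_j^2$ for all $x$.

Fix $h<H$ and a side $\rho$. Apply this to $Lx=\sum_{X:\rho_X=\rho}x_XP_h\I_X$. Call $X$ \emph{heavy} if $\mu_X>\epsilon^2\rho^{-2\nu}$, and \emph{light} otherwise. There are at most $\lfloor\rho^{2\nu}/\epsilon^2\rfloor$ heavy cubes, and none if $\rho=\rmin$. For a unit vector $x$ supported on the light cubes, $|(Lx)(z)|\le\|Lx\|_{\Hc_k}\le2B\epsilon\rho^{-\nu}$. Hence
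\begin{equation}\label{eq:light}
\big\|([P_h\psi_X](z))_{X\text{ light}}\big\|\le2BG\epsilon\qquad\text{for all }z.
\end{equation}
Under Assumption~\ref{ass:density} we instead declare all cubes light. Then \eqref{eq:light} follows from $\sum_{X:\rho_X=\rho}P_h(X|z)^2\le B\rho^{d_S}$ and \eqref{eq:psi}.

Consider a call $\textsc{Refine}(h+1,p,\tau)$. By Theorem~\ref{thm:conf}(c), Lemma~\ref{lem:probe}(b) and \eqref{eq:light}, the light coordinates of $p$ of side $\rho$ have norm at most $\iota^2\Psi\gamma+2\iota BG\epsilon\le\tau$. The loop runs only when $\Sigma>2\tau^2$. So in each pass, at least half of the unit of credit goes to heavy cubes. Each cube receives less than $2$ over the whole run, and a mark requires credit $1$. The number of cubes of side $\rho$ marked by credit is therefore at most four times the number of heavy cubes.

After the call, the unmarked coordinates of $p$ of each side have squared norm at most $2\tau^2$. For the side $\rmin$ this holds because all its cubes are light. Summing over the sides and applying Theorem~\ref{thm:conf}(c) gives \eqref{eq:after}.

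At step $h$, the visit rule marks at most $\lfloor\rho^{2\nu}/\epsilon_h^2\rfloor$ cubes of side $\rho$. The credit rule is never applied at step $1$. An active cube either has side $\rmax$ or has a marked parent. The number of cells used at step $h$ is thus at most
\[
\rmax^{-d}+5\cdot2^d\sum_\rho\rho^{-d_A}\lfloor\rho^{2\nu}/\epsilon_h^2\rfloor .
\]
Only sides with $\epsilon_h^{1/\nu}\le\rho\le\rmax$ contribute. The function $\rho^{2\nu-d_A}\epsilon_h^{-2}$ is monotone in $\rho$. It equals $\epsilon_h^{-q_A}$ at the left endpoint, and it is at most $\rmax^{-d}$ at the right endpoint, by \eqref{eq:psi}. Since $\rmax^{-d}\lesssim\epsilon^{-q_S}$, step $h$ uses $\Oct(\epsilon^{-q_S}+\epsilon_h^{-q_A})$ cells. This proves the first bound on $N$.

Under Assumption~\ref{ass:density} there are no heavy cubes, and \eqref{eq:visits} prevents marks by the visit rule at steps $h\ge2$. Each of these steps then uses at most $\rmax^{-d}$ cells, which proves the second bound.
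\end{proof}

\subsection{Approximate Optimism}

For a state cube $X$, let $b_{h,X}=\iota^3\max_Ce_{h,C}/(G\rho_X^\nu)$, where the maximum is over the cells of the form $X\times Y$. Lemma~\ref{lem:max} and the choice $G=\iota^8H$ give $\sum_Xb_{h,X}^2\le1$.

\begin{lemma}\label{lem:opt}
For all $h$, $t$ and $s$, with $X$ the active cube of $s$, we have $V_h^t(s)\ge V_h^\star(s)-b_{h,X}\psi_X(s)$. Also, for all $h$ and $u$,
\begin{equation}\label{eq:viol}
P_h\big(V_{h+1}^\star-W^{u,T}\big)_+\le D_h^u .
\end{equation}
\end{lemma}

\begin{proof}
We use backward induction on $h$. Inequality \eqref{eq:viol} is trivial for $h=H$. For $h<H$, a cube that is active at step $h+1$ in an episode $t\ge u$ belongs to $\Uc_{h+1}^u$. The first claim at step $h+1$ then gives
\[
(V_{h+1}^\star-W^{u,T})_+\le\sum_{X\in\Uc_{h+1}^u}b_{h+1,X}\psi_X .
\]
Applying $P_h$ and Cauchy--Schwarz gives \eqref{eq:viol}.

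Every scalar label satisfies $|f_y|_C\le2e_{h,C}$. By Theorem~\ref{thm:conf}(a) and (c), each candidate in \eqref{eq:index} is at least
\[
D_h^u+r_h+P_hW^{u,v_J}-2(J+2)\iota^2e_{h,C}\ \ge\ Q_h^\star-\iota^3e_{h,C}.
\]
Here we used $W^{u,v_J}\ge W^{u,T}$ and \eqref{eq:viol}. Since $Q_h^\star\le H$, the same lower bound holds for $Q_h^t$ on an active cell $C$. Maximizing over actions proves the first claim at step $h$.
\end{proof}

Let $n_X$ be the number of episodes in which $X$ is the active cube of $s_h^t$. Put $E_h=G\sum_Xn_X\rho_X^\nu b_{h,X}$ and $E_{H+1}=0$. By Lemma~\ref{lem:opt} and the definition of $b_{h,X}$,
\begin{equation}\label{eq:E1}
\sum_t(V_h^\star-V_h^t)_+(s_h^t)\le E_h,\qquad \sum_C|\Tc_{h,C}|\,e_{h,C}\le E_h .
\end{equation}
The visit rule gives $n_X\rho_X^{2\nu}\le T\epsilon_h^2+2\iota\rmax^{2\nu}$. For cubes of side $\rmin$, the same bound follows from $n_X\le T$. By Cauchy--Schwarz, $\sum_Xn_X=T$ and \eqref{eq:psi},
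\begin{equation}\label{eq:E2}
E_h\le G\Big(\sum_Xn_X^2\rho_X^{2\nu}\Big)^{1/2}\lesssim HT\epsilon_h+\Psi\sqrt T .
\end{equation}

\subsection{The Bellman Error in One Cell}

We first show that a decreasing sequence of nearly polynomial functions has few relative drops.

\begin{lemma}\label{lem:intervals}
Let $(F_t)$ be nonnegative functions in $\Hc_k$, indexed by a subinterval of $[T]$ and pointwise nonincreasing in $t$. Suppose that $|F_v-F_t|_C\le2\bar e$ for all $v$ and $t$, where $\bar e>0$. For each $\eta\in(0,1]$, the index set can be cut into at most $1+\iota^2/\eta$ intervals such that, for $v\le t$ in the same interval,
\[
F_v-F_t\le\eta F_t+\iota\bar e\qquad\text{on }C.
\]
\end{lemma}

\begin{proof}
Let $v_1$ be the first index. Given $v_i$, let $v_{i+1}$ be the first $t$ for which the inequality with $v=v_i$ fails, say at $z_i\in C$. By monotonicity, the resulting intervals have the required property. Suppose that there are $K\ge\iota^2/\eta$ failures.

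Put $g_i=F_{v_i}-F_{v_{i+1}}\ge0$ and $a_{ij}=g_j(z_i)/g_i(z_i)$. Then $g_i(z_i)>\iota\bar e$, and
\[
\sum_{j>i}a_{ij}\le F_{v_{i+1}}(z_i)/g_i(z_i)\le1/\eta .
\]
Choose a uniformly random set of $n=\lfloor\iota\rfloor$ indices from $[K]$. The expected sum of $a_{ij}$ over its pairs $i<j$ is at most $(n/K)^2K/\eta\le1$. Fix a set for which this sum is at most $1$, and restrict all indices to it.

Let $x_i=2\bar e\,\phi_C(z_i)/g_i(z_i)$ and $w_j=w_C(g_j)/(2\bar e)$. By Lemma~\ref{lem:feat},
\[
\|x_i\|\le\Phi,\qquad \|w_j\|\le1,\qquad |w_j^\top x_i-a_{ij}|\le2/\iota .
\]
With $\Lambda_j=I+\sum_{i<j}x_ix_i^\top$, it follows that $\|w_j\|_{\Lambda_j}^2\le1+(1+2\sqrt n/\iota)^2\le5$. Since $a_{jj}=1$, we also have $w_j^\top x_j\ge1/2$. Hence $\|x_j\|_{\Lambda_j^{-1}}^2\ge1/20$ for every $j$. Comparing determinants gives $(21/20)^n\le(1+T\Phi^2)^m$, which is false when $c_0$ is large.
\end{proof}

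\begin{lemma}\label{lem:cell}
Fix $h$ and $C$. Put $\Tc=\Tc_{h,C}$, $n=|\Tc|$ and $\bar e=e_{h,C}+H\epsilon$. Then
\[
\sum_{t\in\Tc}\delta_h^t\le\frac1{2H}\sum_{t\in\Tc}S_h^t+\Oct\bigg(\Big(\sum_{t\in\Tc}\sigma_{h,t}^2\Big)^{1/2}+H^2+\Psi\sqrt n+n\bar e\bigg).
\]
\end{lemma}

\begin{proof}
We abbreviate $z_t=z_h^t$, $P=P_h$, $D^u=D_h^u$, $V^t=V_{h+1}^t$ and $V^\star=V_{h+1}^\star$. For each $t$ we exhibit a good candidate in \eqref{eq:index}.

\textbf{Step 1: the choice of $u$.} Suppose that $h<H$. Let $w_X=w_C(P\psi_X)$, and let
\[
A^u=(\bar e/\Phi)^2I+\sum_{X\in\Uc_{h+1}^u}w_Xw_X^\top .
\]
Lemma~\ref{lem:feat} gives $\sum_X\|w_X\|^2\le\bar e^2$ and $\big|D^u(z)-\|\phi_C(z)\|_{A^u}\big|\le2\bar e$ on $C$. The matrices $A^u$ decrease with $u$, and their determinants vary by a factor of at most $(1+\Phi^2)^m$. So $[T]$ can be cut into at most $\iota$ intervals, called phases, in each of which the determinant varies by a factor of at most $2$. Let $u(t)$ be the first episode of the phase that contains $t$.

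Unless $t$ is the last episode of its phase, $A^{u(t)}\preceq2A^{t+1}$, and therefore $D^{u(t)}(z_t)\le2D^{t+1}(z_t)+6\bar e$. If, in addition, $t\in\Tc$ and $\hat\psi^t(z_t)$ is defined with accuracy $\gamma_t$, then \eqref{eq:after} and Theorem~\ref{thm:conf}(c) give
\[
D^{u(t)}(z_t)+\widehat D^{t,u(t)}(z_t)\lesssim\Psi\gamma_t+\bar e .
\]
By Lemma~\ref{lem:probe}(c), at most $2\iota$ episodes of $\Tc$ have been excluded, and $\sum_t\gamma_t\lesssim\sqrt n$. Hence
\begin{equation}\label{eq:Dsum}
\sum_{t\in\Tc}\min\big\{H,\ D^{u(t)}(z_t)+\widehat D^{t,u(t)}(z_t)\big\}\lesssim H+\Psi\sqrt n+n\bar e .
\end{equation}
For $h=H$ we use a single phase, and \eqref{eq:Dsum} is trivial.

Define
\[
\chi_t=S_h^t+\big[P(V^\star-W^{u(t),T})_+\big](z_t),\qquad \chi=\sum_{t\in\Tc}\chi_t .
\]
The second term of $\chi_t$ is at most $H$. By \eqref{eq:viol} and \eqref{eq:Dsum},
\begin{equation}\label{eq:chi}
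\chi\le\sum_{t\in\Tc}S_h^t+\Oct\big(H+\Psi\sqrt n+n\bar e\big).
\end{equation}

\textbf{Step 2: the choice of $v_0,\dots,v_J$.} In the phase that starts at $u$, put $F_t=P(W^{u,t}-W^{u,T})$. Since $W^{u,t}\le V^t$, we have $F_t(z_t)\le\chi_t$.

Apply Lemma~\ref{lem:intervals} in each phase with $\eta=2^{-j}$, for $j=0,\dots,J$. Let $\Pc_j$ be the common refinement of the partitions of $[T]$ obtained for $\eta=1,\dots,2^{-j}$. These partitions are nested, and $|\Pc_j|\lesssim2^j$. Let $v_j=v_j(t)$ be the first episode of the interval of $\Pc_j$ that contains $t$. With $u=u(t)$, we have $u\le v_0\le\dots\le v_J\le t$, and
\begin{equation}\label{eq:drop}
\big[P(W^{u,v_j}-W^{u,t})\big](z_t)\le2^{-j}\chi_t+\iota\bar e .
\end{equation}

Write $y_0=y^{u,v_0}$, and $y_j=y^{u,v_{j-1},v_j}$ for $j\ge1$. Let
\[
\beta_{j,t}=\min\big\{H,\ (\ucb^t[y_j]-f_{y_j})_+(z_t)\big\}.
\]
We insert this candidate in \eqref{eq:index}. We have $\delta_h^t\le H$, and $\delta_h^t\le0$ if the candidate is negative. Using $V^t\ge W^{u,t}$ and \eqref{eq:drop} with $j=J$, we obtain
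\begin{equation}\label{eq:delta}
\delta_h^t\le\min\{H,\widehat D^{t,u}(z_t)\}+\sum_{j=0}^J\beta_{j,t}+\frac{\chi_t}{4H}+\iota\bar e .
\end{equation}

\textbf{Step 3: the variances.} For $j\ge1$ we have $0\le W^{u,v_{j-1}}-W^{u,v_j}\le W^{u,v_{j-1}}-W^{u,t}\le H$. By \eqref{eq:drop},
\[
\operatorname{Var}_t(y_j)\le H\big(2^{1-j}\chi_t+\iota\bar e\big).
\]
For $j=0$, we use
\[
|W^{u,v_0}-V^\star|\le(W^{u,v_0}-W^{u,t})+(V^t-V^\star)_++(V^\star-W^{u,T})_+ .
\]
The left side is at most $H$, so $\operatorname{Var}_t(y_0)\le2\sigma_{h,t}^2+2H(2\chi_t+\iota\bar e)$.

On an interval of $\Pc_j$, the label $y_j$ does not change, and its starting episode is the first episode of that interval. So Theorem~\ref{thm:conf}(b) applies to each interval. If the interval contains $n'$ episodes of $\Tc$, we bound $\sqrt{H\bar en'}$ by $H+n'\bar e$. We then sum over the intervals, using Cauchy--Schwarz and $|\Pc_j|\lesssim2^j$. This gives
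\begin{align*}
\sum_{t\in\Tc}\beta_{0,t}&\lesssim\Big(\sum_{t\in\Tc}\sigma_{h,t}^2\Big)^{1/2}+\sqrt{H\chi}+H+n\bar e,\\
\sum_{t\in\Tc}\beta_{j,t}&\lesssim\sqrt{2^j\cdot H2^{-j}\chi}+2^jH+n\bar e\ \lesssim\ \sqrt{H\chi}+H^2+n\bar e\qquad(1\le j\le J).
\end{align*}
Now sum \eqref{eq:delta} over $t\in\Tc$, and use \eqref{eq:Dsum} and $J\le\iota$. By the inequality of arithmetic and geometric means, $\Oct(\sqrt{H\chi})\le\chi/(4H)+\Oct(H^2)$. The total coefficient of $\chi$ is thus $1/(2H)$, and \eqref{eq:chi} completes the proof.
\end{proof}

\subsection{Summing over Cells and Steps}

Let $\bar\Delta=\max_{h\le H+1}\Delta_h\ge0$. Since $V_h^{\pi^t}\le V_h^\star$, we have
\[
(V_h^t-V_h^\star)_+\le(V_h^t-V_h^{\pi^t})+(V_h^\star-V_h^t)_+ .
\]
By \eqref{eq:azuma} and \eqref{eq:E1}, it follows that $\sum_tS_h^t\le\bar\Delta+E_{h+1}+\Oct(H\sqrt T)$.

Insert Lemma~\ref{lem:cell} into the first line of \eqref{eq:azuma}, and apply Cauchy--Schwarz over the $N$ pairs $(h,C)$. With \eqref{eq:var}, \eqref{eq:E1} and $N\ge H$, this gives
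\[
\bar\Delta\le\frac{\bar\Delta}2+\Oct\Big(H\sqrt{TN}+H^2N+\Psi\sqrt{HTN}+H^2T\epsilon+\sum_hE_h\Big).
\]
Finally, $\Rc(T)\le\Delta_1+E_1$. By \eqref{eq:E2} and $\Psi=H\epsilon^\kappa$,
\begin{equation}\label{eq:master}
\Rc(T)\lesssim H\big(1+\sqrt H\,\epsilon^\kappa\big)\sqrt{TN}+H^2N+HT(\epsilon_1+H\epsilon).
\end{equation}
It remains to insert the bounds of Lemma~\ref{lem:cells}.

\textbf{Part (i).} Here $N\lesssim HT\epsilon^2$, so \eqref{eq:master} is $\Oct(H^2T\epsilon+H^3T\epsilon^2)$. If $H\epsilon\le1$, this is $\Oct(H^2T\epsilon)$. Otherwise $\Rc(T)\le HT\le H^2T\epsilon$. In both cases the claim follows from $T\epsilon=T^\theta$.

In the other two parts, $\epsilon\le\epsilon_1\le T^{-1/(q+2)}$. The condition $T\ge H^{c_\star}$ then gives $\epsilon_1\le H^{-2}$ and $\sqrt H\,\epsilon^\kappa\le1$.

\textbf{Part (ii).} Here $N\lesssim H^2T\epsilon^2$. So \eqref{eq:master} is $\Oct(H^2T\epsilon+H^4T\epsilon^2)=\Oct(H^2T\epsilon)$, and $H^2T\epsilon=H(HT)^\theta$.

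\textbf{Part (iii).} Here $N\lesssim H^2T\epsilon^2+T\epsilon_1^2$. So \eqref{eq:master} is $\Oct(H^2T\epsilon+HT\epsilon_1)$, which is $\Oct(H(HT)^{\theta_S}+HT^{\theta_A})$. \qed

\section{Proof of Theorem~\ref{thm:lower} (Lower Bounds)}

\textbf{The MDPs.} Let $\Sc_0$, $\Sc_-$ and $\Sc_+$ be the sets of states whose first coordinate lies in $[0,0.5]$, $[0.6,0.7]$ and $[0.9,1]$, respectively. Fix smooth nonnegative functions $g_0,g_-,g_+$ of the state that sum to one, with $g_j=1$ on $\Sc_j$. Let $\mu_\pm$ be the uniform distributions on $\Sc_\pm$, and let $\mu_0$ be a distribution on $\Sc_0$.

For an integer $1\le H'\le H/2$, put $p=1/(4H')$. The rewards are $r_h(s,a)=g_+(s)$, and the transitions are
\[
P_h(\cdot|s,a)=g_0(s)\big((1-2p)\mu_0+p\mu_++p\mu_-\big)+g_+(s)\mu_++g_-(s)\mu_-+f_h(s,a)(\mu_+-\mu_-).
\]
Here $f_h$ is supported in $\Sc_0\times\Ac$, satisfies $0\le f_h\le p/2$ and $\|f_h\|_{\Hc_k}\le1$, and vanishes for $h>H'$. Assumption~\ref{ass:closure} then holds with a constant $B_0$. Assumption~\ref{ass:density} also holds when $\mu_0$ is uniform on $\Sc_0$.

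For a dyadic $\rho\le1/2$, we use $M$ dyadic cubes of side $\rho$ in $\Sc_0$. There are three cases. When $M=1$, $x_0$ denotes the center of the chosen cube.
\begin{center}
\begin{tabular}{cccccc}
\hline
Case & $H'$ & $M$ & $\mu_0$ & Initial state & $\bar q$\\
\hline
1 & $1$ & $1$ & uniform on $\Sc_0$ & $x_0$ & $q_A$\\
2 & $\lfloor H/2\rfloor$ & $\rho^{-d_S}/2$ & uniform on $\Sc_0$ & drawn from $\mu_0$ & $q_S$\\
3 & $\lfloor H/2\rfloor$ & $1$ & point mass at $x_0$ & $x_0$ & $q_A$\\
\hline
\end{tabular}
\end{center}

Fix a smooth function with values in $[0,1]$ that is supported in the interior of the unit cube of $\Rr^d$ and equals $1$ on the concentric cube of half the side. Let $\varphi_C$ be its affine copy on a cube $C$. For each $h\le H'$ and each of the $M$ cubes $X$, independently pick one of the $K=\rho^{-d_A}\ge2$ dyadic action cubes of side $\rho$, uniformly at random, and call it $Y_{h,X}$. Put
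\[
f_h=\eta\sum_X\varphi_{X\times Y_{h,X}} .
\]
The supports are disjoint, so $\|f_h\|_{W_2^j(\Rr^d)}=\Oc(\eta\sqrt M\rho^{d/2-j})$ for $j=0$ and $j=\lceil\nu+d/2\rceil$. Interpolating between these two orders gives $\|f_h\|_{\Hc_k}\le c_1\eta\sqrt M\rho^{-\nu}$. We require
\begin{equation}\label{eq:eta}
\eta\le\min\Big\{\frac{\rho^\nu}{c_1\sqrt M},\ \ \frac p2,\ \ \frac14\sqrt{\frac{pKM}{T}}\Big\}.
\end{equation}

\textbf{The cost of a wrong action.} The sets $\Sc_\pm$ are absorbing. Thus $V_{h+1}^\star$ equals $H-h$ on $\Sc_+$ and $0$ on $\Sc_-$. Let $X^\circ$ be the cube concentric with $X$ of half the side. For $h\le H'$, $s\in X^\circ$ and $a\notin Y_{h,X}$,
\[
V_h^\star(s)-Q_h^\star(s,a)=(H-h)\eta\ge H\eta/2 .
\]
The expected regret equals the expected sum of the nonnegative gaps $V_h^\star(s_h^t)-Q_h^\star(z_h^t)$.

For $h\le H'$, the state $s_h^t$ lies in $\Sc_0$ with probability $(1-2p)^{h-1}\ge1/2$, whatever the earlier episodes, the policy and the functions $f_h$. It therefore lies in $X$ with probability at most $1/M$, and in $X^\circ$ with a fixed probability $p_h^\circ\ge2^{-d_S-1}/M$.

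\textbf{The probability of a wrong action.} Fix $(h,X)$ and all the other choices of action cubes. Let $\mathbb P_Y$ be the law of the interaction when $Y_{h,X}=Y$, and let $\mathbb P_0$ be its law when this bump is removed. The two models differ only at step $h$ on $X\times Y$. There, the divergence between their transition laws is
\[
-p\log(1-f_h^2/p^2)\le2\eta^2/p .
\]
The expected number of visits to $X$ at step $h$ is at most $T/M$. The chain rule gives
\[
\frac1K\sum_Y\mathrm{KL}(\mathbb P_0\|\mathbb P_Y)\le\frac{2\eta^2T}{pKM}\le\frac18 .
\]
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$.

Let $\lambda_{t,Y}\in[0,1]$ be the probability that $a_h^t\in Y$, given the episodes before $t$ and the event $s_h^t\in X^\circ$. It is the same function of the past under $\mathbb P_0$ and under every $\mathbb P_Y$, because these models agree before step $h$. Also, $\sum_Y\lambda_{t,Y}=1$. Hence
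\[
\frac1K\sum_Y\mathbb P_Y\big(s_h^t\in X^\circ,\ a_h^t\notin Y\big)=p_h^\circ\Big(1-\frac1K\sum_Y\E_Y\lambda_{t,Y}\Big)\ge p_h^\circ\Big(1-\frac1K-\frac14\Big)\ge\frac{p_h^\circ}4 .
\]
Summing over $t$, $h\le H'$ and $X$ shows that the expected regret, averaged over the random MDP, is at least $2^{-d_S-4}HH'T\eta$.

\textbf{The parameters.} Put $\varepsilon=\rho^\nu/\sqrt M$. In each of the three cases, $KM$ is within a constant factor of $\varepsilon^{-\bar q}$. Choose the dyadic $\rho\le1/2$ so that $\varepsilon$ is within a constant factor of $(H'T)^{-1/(\bar q+2)}$. Then \eqref{eq:eta} holds with $\eta=c_2\min\{\varepsilon,1/H'\}$ for a small constant $c_2>0$. So some MDP in the family has expected regret at least
\[
c_3\min\Big\{HT,\ H(H'T)^{\frac{\bar q+1}{\bar q+2}}\Big\}.
\]
Cases 1 and 2 give the bound under Assumption~\ref{ass:density}. Cases 2 and 3 give the bound under Assumption~\ref{ass:closure}. \qed

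\end{document}
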